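# A Short Proof of the Regret Bound for Reinforcement Learning with Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Majumdar, Salamati and Soudjani bound the regret of an optimistic algorithm that learns reach-avoid policies in an unknown finite Markov decision process (MDP). We give a short, self-contained proof of their theorem for the same algorithm. A single exponential supermartingale replaces their classification of episodes, their two telescoping arguments and their three applications of the Azuma-Hoeffding inequality. The resulting bound is half of their leading term and holds for all numbers of episodes simultaneously. Like the original, it depends on the largest episode deadline. We show separately that deadlines grow logarithmically when the non-terminal states contain no end component, and that regret can otherwise be linear. Our proof also covers a fixed-horizon variant that is regret-free for every linear temporal logic (LTL) specification.

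## 1. Introduction

We study a learner that interacts with an unknown finite MDP in episodes and seeks to maximize the probability of satisfying a temporal specification. Its regret $R(K)$ is the total shortfall of its first $K$ policies from the optimal probability. Majumdar, Salamati and Soudjani (2025), cited below as [MSS], introduced the algorithm ZeroReg for reach-avoid specifications. Their main theorem [MSS, Thm. 4.2] bounds its regret by $\tilde{\mathcal O}(|S|\sqrt{|A|K\alpha_K})$, where $\alpha_K$ is the largest deadline among the first $K$ episodes.

The original proof separates episodes that reach the goal from those that time out. It cuts the former into intervals at each reset and splits their regret into two further sums. Each of the three resulting sums needs its own martingale estimate.

In this paper, we treat all episodes alike and follow each only until it first enters a goal state or a bad state. Let $D$ be the amount by which the optimistic model overestimates the probability of success before the deadline. Let $Y$ be the sum of the one-step model errors along the observed trajectory. A few lines show that
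$$\mathbb E\,e^{D/2-Y}\le 1 .$$
With high probability, the sum of the overestimates is therefore at most about twice the sum of the observed errors. Counting visits bounds the latter.

We first prove the theorem for reach-avoid specifications. The complete proof is in Apps. B.1–B.4. We then give two complements, neither of which that proof uses: we examine the growth of $\alpha_K$, and we treat general LTL specifications.

## 2. Related Work

Three lines of work are relevant.

**Learning for LTL Specifications With Guarantees:** The problem, the algorithm and the theorem reproved here are due to [MSS], and we know of no other proof of that theorem. Ashok et al. (2019) give probably approximately correct guarantees for reachability when a minimum transition probability is known. Palasamudram et al. (2026) obtain eventual optimality without that knowledge.

**Optimism and Simulation Lemmas:** The confidence sets, extended value iteration (EVI) and our visit-counting argument come from UCRL2 (Jaksch et al., 2010). The radii and deadlines of ZeroReg follow Tarbouriech et al. (2020). Our key inequality is an exponential form of the simulation lemma of Kearns and Singh (2002). The closest variants we know are the optional-stopping version of Kakade et al. (2020) and the multiplicative bound for uniform errors of Lobel and Parr (2024). The finite-horizon optimistic planning in Sec. 5 is standard (e.g., Azar et al., 2017).

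**Value Iteration for Reachability:** A small change between successive iterates does not in general imply a small error (Haddad and Monmege, 2018). For this step, [MSS] cite an average-reward result. We prove what is needed by adapting the classical residual bound for discounted problems. It is also known that end components can keep optimistic reachability values from converging to the true ones (Brázdil et al., 2014). Prop. 4.8 is an instance of this phenomenon.

## 3. Preliminaries

**Notation:** We write $\mathbf 1_U$ for the indicator of a set $U$, and $Ff=\sum_sF(s)f(s)$ for a distribution $F$ and a function $f$. If $F,F'$ are distributions and $0\le f\le1$, then $|Ff-F'f|\le\frac12\|F-F'\|_1$. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum.

**MDPs:** An MDP $M$ has finite state and action sets $S$ and $A$, transition distributions $T(\cdot|s,a)$, and an initial state $s_{\rm init}$. All nonzero transition probabilities are at least $p_{\min}$. A reach-avoid specification is given by disjoint sets $G$ and $B$ of absorbing states, and is satisfied by reaching $G$. Put $S^\circ=S\setminus(G\cup B)$.

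**Maximum Probability of Satisfaction:** Let $v^*(s)$ be the maximal probability of reaching $G$ from $s$. It satisfies $v^*(s)=\max_aT(\cdot|s,a)v^*$, and one positional policy $S\to A$ attains it from every state (Baier and Katoen, 2008, Sec. 10.6.1).

**Regret Analysis:** If the policy $\pi_k$ of episode $k$ has satisfaction probability $v_k(s_{\rm init})$, then
$$R(K)=\sum_{k=1}^K\big(v^*(s_{\rm init})-v_k(s_{\rm init})\big).$$
An algorithm is *regret-free* if $R(K)=o(K)$. We assume $G\ne\emptyset$, $s_{\rm init}\in S^\circ$ and $|A|\ge2$, since otherwise the regret is zero. In particular, $|S|\ge2$.

**Probabilistic Tools:** We use two classical inequalities.

- *Hoeffding (1963).* The mean of $n$ i.i.d. Bernoulli variables exceeds its expectation by more than $x>0$ with probability at most $e^{-2nx^2}$.
- *Ville (1939).* A nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\sup_KZ_K\ge1/\delta)\le\delta$.

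## 4. Regret Bound for Until Formulas

> **Problem 1.** Given $\delta\in(0,1)$, bound with high probability the regret of ZeroReg on a reach-avoid (until) specification when $T$ is unknown.

### 4.1. Methodology

We recall ZeroReg [MSS, Algs. 1–3]. Episode $k$ begins at time $t_k$, with $t_1=1$, and has three stages.

**Constructing confidence sets:** Let $N_k(s,a)$ count the earlier uses of $(s,a)$. Let $\hat T_k(\cdot|s,a)$ be the empirical successor distribution, or the zero vector if $N_k(s,a)=0$. Define
$$\beta(n)=\sqrt{\frac{8|S|\log(2|A|n/\delta)}{n}},\qquad \beta_k(s,a)=\beta\big(\max\{1,N_k(s,a)\}\big).$$
The function $\beta$ decreases on $[1,\infty)$ because $2|A|/\delta>e$. A distribution $F$ is *plausible* for $(s,a)$ if $\|F-\hat T_k(\cdot|s,a)\|_1\le\beta_k(s,a)$. Half of this radius already suffices to contain the true distribution.

**Lemma 4.1.** *Let $\mathcal E$ be the event that $\|T(\cdot|s,a)-\hat T_k(\cdot|s,a)\|_1\le\frac12\beta_k(s,a)$ for all $k$, $s\in S^\circ$ and $a\in A$. Then $\mathbb P(\mathcal E)\ge1-\delta$.*

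**Computing an optimistic policy:** For $s\in S^\circ$, let $\mathcal L_kf(s)$ be the maximum of $Ff$ over all actions $a$ and all $F$ plausible for $(s,a)$. On $G\cup B$, let $\mathcal L_kf=f$. EVI computes $\mu_0=\mathbf 1_G$ and $\mu_l=\mathcal L_k\mu_{l-1}$ until
$$\|\mu_l-\mu_{l-1}\|_\infty<\min\{1/(2t_k),\,p_{\min}^{|S|}\}.$$
The iterates are nondecreasing and bounded by one, so EVI stops. The maximizers in the last iteration define a positional policy $\pi_k$ and an optimistic transition matrix $\tilde P_k$, in which $G$ and $B$ remain absorbing. We write $P_k$ for the true transition matrix of $\pi_k$.

**Executing the policy:** The *reset version* of a chain moves from every state of $B$ to $s_{\rm init}$. Let $\tilde Q_k$ be the restriction to $S\setminus G$ of the reset version of $\tilde P_k$. The deadline is
$$H_k=\min\{n>1:\|\tilde Q_k^n\|_\infty\le k^{-1/2}\},\qquad \min\emptyset=\infty. \tag{1}$$
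The learner starts at $s_{\rm init}$ and follows $\pi_k$, with resets, until it reaches $G$ or $t-t_k>H_k$. Every episode takes at least one step, so $t_k\ge k$.

**Regret bound analysis:** Put $\alpha_K=\max_{k\le K}H_k$ and
$$W_K=|S|\sqrt{8|A|K\alpha_K\log\frac{2|A|K\alpha_K}{\delta}} .$$

**Theorem 4.2.** *With probability at least $1-2\delta$, ZeroReg satisfies $R(K)\le4W_K$ for all $K\ge1$, however ties are broken.*

**Remark 4.3.** The upper bound in [MSS, Thm. 4.2] is $8W_K$ plus five nonnegative terms, at the same confidence, so Thm. 4.2 implies it. In (1), [MSS] write $k^{-1/q}$ for an integer $q>1$, and their proofs take $q=2$. For other $q$, our proof gives $4W_K+\sum_{k\le K}k^{-1/q}$. Some dependence on $q$ is unavoidable (App. B.6).

### 4.2. Proof Sketch for Thm. 4.2

The spare half of the confidence radius lets the optimistic model divert probability $t_k^{-1/2}$ to the goal at every step. This acts as a discount factor, and turns the stopping rule of EVI into an error bound.

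**Lemma 4.4.** *On $\mathcal E$, if $H_k<\infty$, then*
$$v^*(s_{\rm init})\le\tilde P_k^{H_k}\mathbf 1_G(s_{\rm init})+\frac{3}{2\sqrt k}.$$

Since $v_k\ge P_k^{H_k}\mathbf 1_G$, summing gives
$$R(K)\le3\sqrt K+\sum_{k=1}^KD_k,\qquad D_k:=\big(\tilde P_k^{H_k}-P_k^{H_k}\big)\mathbf 1_G(s_{\rm init}). \tag{2}$$
The next lemma compares the two models and supplies the concentration at the same time.

**Lemma 4.5.** *Let $(x_h)_{h=0}^H$ and $(\tilde x_h)_{h=0}^H$ be Markov chains on $S$ with the same initial state and transition matrices $P^{(h)}$ and $\tilde P^{(h)}$. Put*
$$d_h(s)=\tfrac12\|\tilde P^{(h)}(s,\cdot)-P^{(h)}(s,\cdot)\|_1,\qquad Y=\sum_{h<H}d_h(x_h),$$
*and $D=\mathbb P(\tilde x_H\in G)-\mathbb P(x_H\in G)$. Then $\mathbb E\,e^{D/2-Y}\le1$.*

Let $x_{k,0},\dots,x_{k,H_k}$ be the trajectory of episode $k$, frozen when it first enters $G\cup B$. Given the earlier episodes, it is a Markov chain with matrix $P_k$. Let $Y_k$ be the sum $Y$ for this trajectory and the matrices $P_k,\tilde P_k$.

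**Lemma 4.6.** *On $\mathcal E$, if $\alpha_K<\infty$, then $\sum_{k\le K}Y_k\le|S||A|\alpha_K+\frac32W_K$.*

By Lem. 4.5, $\exp\sum_{k\le K}(D_k/2-Y_k)$ is a supermartingale. Ville's inequality and Lem. 4.6 then bound the sum in (2).

### 4.3. Growth of the Deadlines

To deduce sublinear regret from the theorem, [MSS, Lem. 4.4] asserts that $\alpha_K=\mathcal O(\log K)$. This assertion needs a hypothesis.

ZeroReg finds a maximizing $F$ by sorting the states by decreasing value, adding mass $\beta_k/2$ to the first, and removing the excess from the end of the list. In this subsection, ties in the sorting are resolved in favor of $G$. Every optimistic row from $S^\circ$ then gives positive mass to $G$, so all deadlines are finite.

**Proposition 4.7.** *Suppose that $v^*(s_{\rm init})>0$ and that, under every positional policy, every state has a path to $G\cup B$. Then, almost surely on $\mathcal E$,*
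$$\alpha_K\le\big\lceil16|S|p_{\min}^{-|S|}\big\rceil\,\big\lceil\log_2(2\sqrt K)\big\rceil\quad\text{for all }K.$$
*Hence $R(K)=\mathcal O(\sqrt K\log K)$ with probability at least $1-2\delta$.*

The path condition says that $S^\circ$ contains no end component. The appendix of [MSS] assumes that $B$ contains every maximal end component disjoint from $G$, which under the standard definition gives this condition. Their Sec. 3, however, uses the term only for components that no policy can leave. That weaker assumption is insufficient.

**Proposition 4.8.** *There is an MDP with three states and two actions on which, with probability at least $1-\delta$, ZeroReg has $R(K)\ge(K-n_0)/2$ for all $K$, where $n_0$ depends only on $\delta$.*

Thm. 4.2 still holds on this MDP, and shows that its deadlines cannot grow logarithmically.

## 5. Regret-Free Learning for LTL

> **Problem 2.** Given an LTL formula, the state labels, $p_{\min}$ and $\delta$, achieve sublinear regret with probability at least $1-\delta$, with no assumption on end components.

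In view of Prop. 4.8, we change the planning stage. The *fixed-horizon variant* sets
$$H_k=|S|\big\lceil p_{\min}^{-|S|}\log(2\sqrt k)\big\rceil$$
and performs exactly $H_k$ iterations of EVI. At step $h=0,\dots,H_k-1$, it plays the maximizing action of iteration $H_k-h$. The episode ends in $G\cup B$ or after $H_k$ steps, and the policy is extended arbitrarily beyond that time.

For an LTL formula $\varphi$, we use the classical reduction (Baier and Katoen, 2008, Secs. 10.6.3–10.6.4). Form the product of $M$ with a deterministic Rabin automaton for $\varphi$, and let $G^\times$ be the union of its accepting end components. The maximal probability of $\varphi$ equals the maximal probability of reaching $G^\times$. From $G^\times$, some finite-memory policy satisfies the acceptance condition almost surely. Both $G^\times$ and this policy can be computed from the transition graph alone.

As in [MSS], the learner first identifies the graph (App. A). It then runs the fixed-horizon variant on the reachable product, with $G=G^\times$ made absorbing, $B=\emptyset$ and confidence parameter $\delta/3$. Each $\pi_k$ switches to the almost-surely accepting policy on entering $G^\times$.

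**Theorem 5.1.** *For every reach-avoid specification, the fixed-horizon variant satisfies the bound of Thm. 4.2 with $\alpha_K=H_K$. For every LTL formula, the learner above has $R(K)=\mathcal O(\sqrt K\log K)$ with probability at least $1-\delta$. The implied constant depends only on $|S|$, $|A|$, $p_{\min}$, $\delta$ and the size of the automaton.*

The bounds stated in [MSS] give this same rate, which is written there as $\mathcal O(\sqrt K)$.

## 6. Discussion and Conclusions

The regret bound for ZeroReg follows from approximate optimism, one exponential inequality and a count of visits. The proof does not distinguish successful episodes from unsuccessful ones, and samples collected after a reset only shrink the confidence radii. The structure of the MDP and the value of $p_{\min}$ matter only for the growth of the deadlines. When end components make ZeroReg fail, the same argument applies to fixed-horizon planning.

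## References

Ashok, P., Křetínský, J., and Weininger, M. PAC statistical model checking for Markov decision processes and stochastic games. *CAV*, 2019.

Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Baier, C. and Katoen, J.-P. *Principles of Model Checking*. MIT Press, 2008.

Brázdil, T., Chatterjee, K., Chmelík, M., Forejt, V., Křetínský, J., Kwiatkowska, M., Parker, D., and Ujma, M. Verification of Markov decision processes using learning algorithms. *ATVA*, 2014.

Haddad, S. and Monmege, B. Interval iteration algorithm for MDPs and IMDPs. *Theoretical Computer Science*, 735, 2018.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

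Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

Lobel, S. and Parr, R. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

Majumdar, R., Salamati, M., and Soudjani, S. Regret-free reinforcement learning for temporal logic specifications. *ICML*, PMLR 267:42691–42711, 2025. arXiv:2411.12019.

Palasamudram, A., Svoboda, J., Bansal, S., and Chatterjee, K. Reinforcement learning for reachability: Guaranteeing asymptotic optimality. arXiv:2605.24740, 2026.

Tarbouriech, J., Garcelon, E., Valko, M., Pirotta, M., and Lazaric, A. No-regret exploration in goal-oriented reinforcement learning. *ICML*, 2020.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A. Graph Identification

A crude procedure suffices, since it adds only a constant to the regret. Run
$$n_1=\Big\lceil(|A|/p_{\min})^{|S|}\log\big(3|S|^2|A|/\delta\big)\Big\rceil$$
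episodes of $|S|$ uniformly random actions. Every positive-probability transition from a reachable state ends a path of at most $|S|$ steps from $s_{\rm init}$. Each episode therefore observes it with probability at least $(p_{\min}/|A|)^{|S|}$. By a union bound over at most $|S|^2|A|$ transitions, the observed graph is exactly the reachable graph with probability at least $1-\delta/3$.

## B. Proofs

### B.1. Proof of Lem. 4.1

An unused pair has error $1\le\beta(1)/2$. For each pair $(s,a)$, draw its successive outcomes in advance, independently from $T(\cdot|s,a)$. If the empirical distribution of the first $n$ outcomes has $\ell_1$ error above $\beta(n)/2$, then it overestimates the probability of some subset of $S$ by more than $\beta(n)/4$. By Hoeffding's inequality, this has probability at most
$$2^{|S|}e^{-n\beta(n)^2/8}=\Big(\frac{\delta}{|A|n}\Big)^{|S|}.$$
Sum over $n\ge1$ and over at most $(|S|-1)|A|$ pairs. Since $|S|,|A|\ge2$, the total is at most $(|S|-1)2^{1-|S|}\,\delta\,\pi^2/6<\delta$. ∎

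### B.2. Proof of Lem. 4.4

Let $u=\mu_{l-1}$ be the penultimate iterate of EVI, and put $\eta=t_k^{-1/2}$. By monotonicity of the iterates and the stopping rule,
$$u\le\tilde P_ku=\mathcal L_ku\le u+\eta^2/2. \tag{3}$$
Fix $g\in G$. Since $\max\{1,N_k(s,a)\}\le t_k$ and $|S|\ge2$, we have $\beta_k(s,a)\ge4\eta$. For $s\in S^\circ$, the distribution
$$F_{s,a}=(1-\eta)\,T(\cdot|s,a)+\eta\,\mathbf 1_{\{g\}}$$
is within $\ell_1$ distance $2\eta\le\beta_k(s,a)/2$ of $T(\cdot|s,a)$. It is therefore plausible on $\mathcal E$.

Let $m=\max_s(v^*(s)-u(s))$. The difference vanishes on $G\cup B$, so if $m>0$, it is attained at some $s\in S^\circ$. Choose $a$ with $v^*(s)=T(\cdot|s,a)v^*$. Since $v^*\le1=v^*(g)=u(g)$,
$$v^*(s)\le F_{s,a}v^*\le F_{s,a}u+(1-\eta)m\le u(s)+\eta^2/2+(1-\eta)m .$$
Hence $m\le\eta/2$, that is,
$$v^*\le u+\eta/2. \tag{4}$$
Iterating the first inequality in (3) gives
$$u\le\tilde P_k^{H_k}u\le\tilde P_k^{H_k}\mathbf 1_G+\tilde P_k^{H_k}\mathbf 1_{S^\circ}.$$
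Paths that stay in $S^\circ$ are unaffected by resets, so the last term is at most $\|\tilde Q_k^{H_k}\|_\infty\le k^{-1/2}$. Combine this with (4) and $\eta\le k^{-1/2}$. ∎

### B.3. Proof of Lem. 4.5

Put $w_H=\tilde w_H=\mathbf 1_G$, $w_h=P^{(h)}w_{h+1}$ and $\tilde w_h=\tilde P^{(h)}\tilde w_{h+1}$. These functions take values in $[0,1]$, so $f_h:=2+w_h-\tilde w_h\ge1$. Pointwise,
$$P^{(h)}f_{h+1}=f_h+\big(\tilde P^{(h)}-P^{(h)}\big)\tilde w_{h+1}\le f_h+d_h\le e^{d_h}f_h .$$
Thus the expectation of $f_h(x_h)\exp\big(-\sum_{j<h}d_j(x_j)\big)$ is nonincreasing in $h$. Since $f_H=2$ and $f_0(x_0)=2-D$, we get $\mathbb E\,e^{-Y}\le1-D/2\le e^{-D/2}$. ∎

### B.4. Proof of Lem. 4.6

Write $\alpha=\alpha_K$ and $\ell=\log(2|A|K\alpha/\delta)$. Steps in $G\cup B$ contribute nothing to $Y_k$. On $\mathcal E$, a step using $(s,a)\in S^\circ\times A$ contributes at most $\min\{1,\frac34\beta_k(s,a)\}$, by the triangle inequality.

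Let $n(s,a)$ count these steps in the first $K$ frozen trajectories, so that $\sum_{s,a}n(s,a)\le K\alpha$. Bound the first $\alpha$ uses of each pair by one each. If the $i$th use occurs in episode $k$ and $i>\alpha$, then $N_k(s,a)\ge i-\alpha$, and so
$$\beta_k(s,a)\le\beta(i-\alpha)\le\sqrt{8|S|\ell/(i-\alpha)}.$$
Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and then Cauchy-Schwarz,
$$\sum_{k\le K}Y_k\le|S||A|\alpha+\tfrac32\sqrt{8|S|\ell}\sum_{s,a}\sqrt{n(s,a)}\le|S||A|\alpha+\tfrac32W_K.\qquad∎$$

### B.5. Proof of Thm. 4.2

The claim is trivial when $\alpha_K=\infty$, so set $D_k=Y_k=0$ from the first infinite deadline onward.

The quantities $\pi_k$, $\tilde P_k$, $H_k$ and $D_k$ are determined before episode $k$ is executed. Lem. 4.5 does not require $\mathcal E$. Applied conditionally on the past, it shows that $Z_K=\exp\sum_{k\le K}(D_k/2-Y_k)$ is a nonnegative supermartingale with $Z_0=1$.

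By Ville's inequality and Lem. 4.1, with probability at least $1-2\delta$, the event $\mathcal E$ holds and $Z_K\le1/\delta$ for all $K$. Then (2) and Lem. 4.6 give
$$R(K)\le3W_K+3\sqrt K+2|S||A|\alpha_K+2\log(1/\delta). \tag{5}$$

If $W_K\ge K$, the theorem follows from $R(K)\le K$. Otherwise, with $\ell$ as in App. B.4,
$$W_K\ge W_K^2/K=8|S|^2|A|\alpha_K\ell\ge256,$$
because $|S|,|A|,\alpha_K,\ell\ge2$. Since also $\ell\ge\log(1/\delta)$, the last three terms of (5) are at most $3W_K/16$, $W_K/16$ and $W_K/64$. Hence $R(K)\le4W_K$. ∎

### B.6. Proof of Prop. 4.8 and of Rem. 4.3

Take $S=\{s,g,b\}$, $s_{\rm init}=s$, $G=\{g\}$ and $B=\{b\}$. The action *stay* loops at $s$. The action *go* leads to $g$ or $b$ with probability $1/2$ each. The two positional policies have values $0$ and $1/2$.

Choose $n_0$ with $\beta(n_0)<2/3$, and suppose that $\mathcal E$ holds and $N_k(s,\textit{go})\ge n_0$. In every iteration, *go* has optimistic value
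$$c=\hat T_k(g|s,\textit{go})+\tfrac12\beta_k(s,\textit{go})\in[\tfrac12,1).$$
Thus $\mu_1(s)\ge c$, and EVI does not stop at $l=1$. For $l\ge2$, *stay* has optimistic value $\gamma+(1-\gamma)\mu_{l-1}(s)>c$, where $\gamma=\min\{1,\beta_k(s,\textit{stay})/2\}>0$. So $\pi_k$ chooses *stay*. Each episode that chooses *go* increases its count, so there are at most $n_0$ such episodes. This proves Prop. 4.8.

For the last claim of Rem. 4.3, take a deterministic corridor of three steps from $s_{\rm init}$. At its end, one of two actions leads to $G$ and the other to $B$. Break ties deterministically, listing $G$ first, so that $\|\tilde Q_k^2\|_\infty\le1-t_k^{-1/2}$. Given $K$, choose $q$ with $K^{-1/q}\ge1-(3K)^{-1/2}$. By induction, $t_k\le3k$ and $H_k=2$ for all $k\le K$, so the final choice is never sampled. For one of the two assignments of the final actions, $R(K)\ge K/2$ although $\alpha_K=2$. ∎

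### B.7. Proof of Prop. 4.7

Fix $k$ and write $p=p_{\min}$. We bound the expected time for the optimistic reset chain to reach $G$.

*Comparing the chains.* For $s\in S^\circ$, the row $\tilde P_k(s,\cdot)$ is either supported on $G$, or obtained from the empirical row by moving mass $\beta_k/2$ from $S\setminus G$ to $G$. Let $f$ equal $1$ on $G$ and lie in $[0,\frac12]$ elsewhere. Moving this mass raises the mean of $f$ by at least $\beta_k/4$. On $\mathcal E$, the empirical mean is at most $\beta_k/4$ below the true mean. In both cases,
$$\tilde P_kf(s)\ge P_kf(s). \tag{6}$$

Suppose the true reset chain has a path $y_0,\dots,y_n$ into a set $U\supseteq G$, with $j$ steps that are not resets. Then the optimistic reset chain enters $U$ from $y_0$ within $n$ steps with probability at least $p^j/2$. This follows by induction on $n$. The case $y_0\in U$ is immediate, and a reset step is common to both chains. For any other first step, apply (6) to $f=\max\{\mathbf 1_G,\frac12p^{j-1}\mathbf 1_{\{y_1\}}\}$.

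Simple paths have fewer than $|S|$ steps. Repeated trials therefore show that the optimistic chain enters $G\cup B$ from any state in expected time at most $2|S|p^{-|S|}$.

*Choosing a good state.* Let $C$ be the set of states in $S^\circ$ reachable from $s_{\rm init}$ under $P_k$. Choose $y\in C$ at minimal distance $r$ from $G$ in the graph of $M$. This distance is finite because $v^*(s_{\rm init})>0$. The $r$ states after $y$ on a shortest path lie outside $C$, so $|C|+r\le|S|$. Also $v^*(y)\ge p^r$.

In the notation of App. B.2, plausibility of $F_{s,a}$ gives $\mu_1\ge\eta$ on $S^\circ$. Hence EVI does not stop at $l=1$, and $u(y)\ge\eta$. By (4), $u(y)\ge\frac23v^*(y)$. Letting $n\to\infty$ in $u\le\tilde P_k^nu$ shows that the optimistic chain from $y$ reaches $G$ before $B$ with probability at least $\frac23p^r$.

*Counting rounds.* Almost surely, every observed transition is a true one. Started in $B$, both reset chains thus stay in $C\cup B$ until they reach $G$. Divide the optimistic run into rounds: wait until it is in $\{y\}\cup G$, and then until it is in $G\cup B$.

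From every state of $C\cup B$, the true reset chain has a simple path to each of these two sets, with at most $|C|$ steps that are not resets. Given the past, a round therefore has expected length at most $4|S|p^{-|C|}$, and ends in $G$ with probability at least $\frac23p^r$. The expected time to reach $G$ from any state is at most
$$2|S|p^{-|S|}+6|S|p^{-|C|-r}\le8|S|p^{-|S|}.$$
Markov's inequality gives $\|\tilde Q_k^n\|_\infty\le\frac12$ for $n=\lceil16|S|p^{-|S|}\rceil$. Submultiplicativity of the norm gives the bound on $\alpha_K$, and Thm. 4.2 gives the regret bound. ∎

### B.8. Proof of Thm. 5.1

Write $H=H_k$, and let $\tilde P^{(h)}$ consist of the maximizing rows of iteration $H-h$. The corresponding chain is in $G$ at time $H$ with probability $\mu_H(s_{\rm init})$.

Let $P_*$ be the matrix of a positional policy that is optimal from every state. On $\mathcal E$, its rows are plausible, so $\mu_H\ge P_*^H\mathbf 1_G$ by induction. Put $C=\{s\notin G:v^*(s)>0\}$. Under $P_*$, the complement of $C$ is closed, and every state of $C$ has a path to $G$ of fewer than $|S|$ steps. Hence
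$$v^*=P_*^Hv^*\le P_*^H\mathbf 1_G+P_*^H\mathbf 1_C\le\mu_H+\big(1-p_{\min}^{|S|}\big)^{H/|S|}\le\mu_H+\frac1{2\sqrt k}.$$
This replaces Lem. 4.4. Lem. 4.5 allows time-dependent matrices, and Lem. 4.6 uses only that the optimistic rows are plausible for the actions played. App. B.5 therefore applies with $D_k$ defined as in Lem. 4.5, which proves the first claim.

For LTL, graph identification costs at most $n_1$ regret and fails with probability at most $\delta/3$. When it succeeds, each later policy satisfies $\varphi$ with probability at least that of reaching $G^\times$, and the two optimal values agree. Nonzero transition probabilities in the product are still at least $p_{\min}$. The first claim, with parameter $\delta/3$, bounds the remaining regret by $\mathcal O(\sqrt K\log K)$ except with probability $2\delta/3$. ∎
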